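# Finite-Time Convergence of Newton-Like Optimization Flows via Direct Integration

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the finite-time convergence theorem of Romero and Benosman for two discontinuous Newton-like flows. We differentiate a norm of the gradient along a solution and integrate once. Beyond calculus, the only result used is the existence of Filippov solutions. Under the original hypotheses, we obtain convergence of both flows, locally, on compact invariant sets and globally, and the exact settling time of the first flow. The settling time originally stated for the second flow is false, even as an upper bound. The same computation replaces it with sharp two-sided bounds. Finally, we exhibit the failure and the sharpness on quadratic functions.

## 1 Introduction

A continuous-time optimization algorithm is a dynamical system whose trajectories approach a minimizer of a cost function. When its vector field is not Lipschitz, trajectories may reach the minimizer in finite time. This is usually certified by a general Lyapunov theorem, which for discontinuous fields draws on nonsmooth analysis.

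Following the gradient along a Newton flow is a classical idea; see Branin (1972). The $\ell_1$ norm is a standard Lyapunov function for relay systems; see Paden and Sastry (1987) and Utkin (1992). Bacciotti and Ceragioli (1999) developed a stability theory based on set-valued derivatives, and Cortés (2006) proved finite-time convergence of normalized and signed gradient flows. Later, Makarenkov (2017) proved a finite-time Lyapunov theorem for Filippov systems without generalized derivatives.

The two flows studied here are due to Romero and Benosman (2019). Their proof passes through a finite-time stability criterion for differential inclusions. That criterion rests on a scalar comparison lemma, on Clarke gradients and regularity, and on the chain rule and stability theorem of Bacciotti and Ceragioli. Romero and Benosman (2020a,b) develop the Lyapunov approach further.

The shortest related arguments we know are those of Garg and Panagou (2021, Theorem 3) and Wu et al. (2026, Proposition 2.7). They treat scalar rescalings of the ordinary Newton direction and conclude by a fixed-time Lyapunov theorem. They do not cover signed flows. For first-order signed flows, Leplat et al. (2025) prove an exact descent identity and analyze sliding along switching surfaces.

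### Statement of Contribution

We prove Theorem 1 of Romero and Benosman (2019), with one necessary correction, using no stability theorem, comparison lemma or generalized derivative. The correction concerns the settling time of the signed flow, whose stated value we disprove. Every other assertion is proved for the full range of parameters and for every maximal Filippov solution. This includes sliding solutions, which the original argument does not cover. We are not aware of an earlier correction.

The choice of gradient norms, and the cancellation that occurs away from the discontinuities, come from the original paper. We differentiate the $\ell_1$ norm by the standard argument behind the convex chain rule (Brézis, 1973, Lemma 3.3), written out in full. Our additions are the direct route to the theorem and a variance identity that measures the time lost to sliding.

## 2 Finite-Time Convergence in Optimization via Direct Integration

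Consider a system

$$\dot x=F(x) \tag{1}$$

intended to find a minimizer $x^\star$ of $f$, and let $\mathcal E(t)$ be a norm of $\nabla f(x(t))$. Suppose that, for constants $c>0$ and $p<2$,

$$\dot{\mathcal E}(t)=-c\,\theta(t)\,\mathcal E(t)^{p-1}\qquad\text{for a.e. } t \text{ with } \mathcal E(t)>0. \tag{2}$$

Then $\mathcal E^{2-p}/(c(2-p))$ decreases at speed $\theta$. If $\theta\equiv1$, this quantity is the time left until arrival. Strong convexity bounds the distance to $x^\star$ by a multiple of $\mathcal E$, so the same identity also confines the trajectory. The task therefore reduces to the following.

**Problem 1.** Compute $\theta$ along an arbitrary Filippov solution, including the times at which the solution lies on a discontinuity of $F$.

## 3 Settling Times of Two Second-Order Optimization Flows

**Assumption 1.** On an open set $\mathcal D\subseteq\mathbb R^n$, the function $f$ is $C^2$ and $m$-strongly convex for some $m>0$, and $\nabla f(x^\star)=0$ at some $x^\star\in\mathcal D$.

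Write $g=\nabla f$ and $H=\nabla^2f$, and let $\|\cdot\|$ be the Euclidean norm. Fix $c>0$, $p\in[1,2)$ and $r\in\mathbb R$. Since $H\succeq mI$, its real powers are positive definite and continuous on $\mathcal D$. Put $A=H^{r+1}$. The two flows, each with its own gradient norm $V$, are

$$\dot x=-c\,\|g\|^{p}\,\frac{H^rg}{g^\top Ag},\qquad V=\|g\|, \tag{3}$$

$$\dot x=-c\,\|g\|_1^{p-1}\,\frac{H^r\operatorname{sign}(g)}{\operatorname{sign}(g)^\top A\operatorname{sign}(g)},\qquad V=\|g\|_1. \tag{4}$$

Let $\mathcal N=\{x\in\mathcal D: g_i(x)=0\text{ for some }i\}$ be the switching set of (4).

**Theorem 1.** *Under Assumption 1, consider either flow and a point $x_0\in\mathcal D\setminus\{x^\star\}$. Suppose that $\mathcal D$ contains a set $S$ of one of the following kinds:*

- *(a) the closed ball of radius $V(x_0)/m$ about $x^\star$;*
- *(b) a compact, positively invariant set containing $x_0$.*

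*Then every maximal Filippov solution from $x_0$ is defined on $[0,\infty)$, first reaches $x^\star$ at a finite time $t^\star$, and stays there. Set*

$$T=\frac{V(x_0)^{2-p}}{c(2-p)},\qquad \kappa=\max_{x\in S}\frac{\lambda_{\max}(A(x))}{\lambda_{\min}(A(x))}.$$

*For flow (3), $t^\star=T$. For flow (4),*

$$T\le t^\star\le\bigl(1+(n-1)\kappa\bigr)\,T, \tag{5}$$

*and $t^\star=T$ if $x(t)\notin\mathcal N$ for a.e. $t<t^\star$.*

*In particular, these conclusions hold for every $x_0\ne x^\star$ sufficiently close to $x^\star$, and for every $x_0\neq x^\star$ if $\mathcal D=\mathbb R^n$.*

*Proof.* The proof is given in Appendix B. ∎

Romero and Benosman (2019) state that $t^\star=\|g(x_0)\|_1^p/(cp)$ for flow (4). Having $p$ in place of $2-p$ appears to be a misprint, since their computation leads to $T$. The next section shows that $t^\star=T$ also fails in general.

## 4 Worked Example: Diagonal Quadratic Functions

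Let $f(x)=\frac12x^\top Hx$ with $H$ diagonal and positive definite, and write $A=\operatorname{diag}(a_1,\dots,a_n)$. Then $s^\top As=\operatorname{tr}A$ for every $s\in\{\pm1\}^n$. By inclusion (8) of Appendix A, along every Filippov solution of (4) the gradient $y=Hx$ satisfies

$$\frac{d}{dt}|y_i|=-c\,\|y\|_1^{p-1}\,\frac{a_i}{\operatorname{tr}A}\qquad\text{for a.e. } t\text{ with }y_i(t)\ne0. \tag{6}$$

Thus each $|y_i|$ is nonincreasing, and a coordinate that reaches zero stays there.

**The stated formula fails.** Take $H=I$ and $p=1$, so that the misprint has no effect. By (6), every nonzero coordinate moves toward zero at speed $c/n$. Hence

$$t^\star=\frac{n\|x_0\|_\infty}{c}.$$

Up to a change of time scale, this is the known arrival time of the signed gradient flow on a separable function (Leplat et al., 2025, Section 4.3). It exceeds the stated value $\|x_0\|_1/c$ unless all coordinates of $x_0$ have the same magnitude. For instance, $n=2$, $c=1$ and $x_0=(2\varepsilon,\varepsilon)$ give $4\varepsilon$ instead of $3\varepsilon$, for every $\varepsilon>0$.

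The original proof verifies the decay rate for almost every *point* and then uses it for almost every *time*. The solution just described spends half of its travel time in the null set $\mathcal N$.

**Both bounds in (5) are attained.** Let $p\in[1,2)$. For $H=I$ and $x_0=(\varepsilon,\dots,\varepsilon)$, all coordinates vanish together, so $t^\star=T$. For $x_0=(\varepsilon,0,\dots,0)$, equation (6) gives $t^\star=(\operatorname{tr}A/a_1)\,T$. This equals the upper bound when $A=\operatorname{diag}(1,\kappa,\dots,\kappa)$. Every $\kappa\ge1$ arises in this way if $r\ne-1$, while $r=-1$ forces $\kappa=1$.

## 5 Conclusions and Future Work

Finite-time convergence of both flows follows from the scalar identity (2). For flow (3), $\theta\equiv1$, so the choice of $c$ prescribes the arrival time exactly. For flow (4), sliding can delay arrival by a factor of up to $1+(n-1)\kappa$. When $r=-1$ this factor is $n$, so a deadline can still be prescribed from the initial gradient alone. It would be useful to know which discretizations retain comparable bounds.

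# Supplementary Material

## A Filippov Solutions of the Two Flows

A *Filippov solution* of (1) is a locally absolutely continuous curve $x:[0,\tau)\to\mathcal D$ with $\dot x(t)\in\mathcal K[F](x(t))$ for a.e. $t$, where

$$\mathcal K[F](x)=\bigcap_{\delta>0}\ \bigcap_{Z\text{ null}}\overline{\operatorname{co}}\,F(B_\delta(x)\setminus Z).$$

It is *maximal* if it has no proper extension. A set is *positively invariant* if all solutions starting in it remain in it.

**Proposition 1** (Filippov, 1988, §7). *If $F$ is measurable and locally essentially bounded on the open set $\mathcal D$, then a Filippov solution starts from each point of $\mathcal D$. A maximal solution that stays in a compact subset of $\mathcal D$ is defined on $[0,\infty)$.*

The second assertion follows from the first. Such a solution has bounded velocity, so at a finite endpoint it would have a limit in $\mathcal D$ from which it could be restarted.

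For $s\ne0$, define

$$F_s(x)=-c\,V(x)^{p-1}\,\frac{H(x)^rs}{s^\top A(x)s}, \tag{7}$$

with $V^0\equiv1$. This is jointly continuous in $(x,s)$ because $p\ge1$. At $x\ne x^\star$, the field $F$ equals $F_s$, with $s=g/\|g\|$ in (3) and $s=\operatorname{sign}(g)$ in (4). In both cases $s$ is measurable in $x$ and $1\le\|s\|\le\sqrt n$. Hence Proposition 1 applies.

For (3), $F$ is continuous at every $x\ne x^\star$, so $\mathcal K[F](x)=\{F(x)\}$ there.

For (4), let $\Sigma(x)$ consist of the $s\in\{\pm1\}^n$ with $s_i=\operatorname{sign}g_i(x)$ whenever $g_i(x)\ne0$. No row of $H$ vanishes, so $\mathcal N$ is a finite union of $C^1$ hypersurfaces and is null. Every $z\notin\mathcal N$ close enough to $x$ has $\operatorname{sign}g(z)\in\Sigma(x)$. Continuity of the finitely many fields $F_s$ then gives

$$\mathcal K[F](x)\subseteq\operatorname{co}\{F_s(x):s\in\Sigma(x)\}. \tag{8}$$

## B Proof of Theorem 1

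Let $x(\cdot)$ be a maximal solution from $x_0$. The functions $y(t)=g(x(t))$ and $\mathcal E(t)=V(x(t))$ are locally absolutely continuous, because $g$ and $V$ are locally Lipschitz.

**Step 1: Differentiate.** For a.e. $t>0$, both $x$ and $\mathcal E$ are differentiable and $\dot x\in\mathcal K[F](x)$. Fix such a $t$, and note that $\dot y=H\dot x$. If $\mathcal E(t)=0$, then $t$ minimizes $\mathcal E$, so $\dot{\mathcal E}(t)=0$. Suppose now that $\mathcal E(t)>0$.

For flow (3),

$$\dot{\mathcal E}=\frac{y^\top H\dot x}{\|y\|}=-c\,\mathcal E^{p-1},$$

which is (2) with $\theta=1$.

For flow (4), inclusion (8) expresses $\dot x$ as a convex combination $\sum_s\alpha_sF_s(x)$ over $s\in\Sigma(x)$. Take weights $w_s$ proportional to $\alpha_s/(s^\top As)$ with $\sum_s w_s=1$, and put $u=\sum_sw_ss$. Since $\sum_s\alpha_s=1$, formula (7) gives

$$\dot y=-c\,\mathcal E^{p-1}\,\frac{Au}{\sum_sw_s\,s^\top As}.$$

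The vector $u$ lies in $[-1,1]^n$, and $u_i=\operatorname{sign}y_i(t)$ whenever $y_i(t)\ne0$. In particular, $\|u\|\ge1$. With $u$ held fixed, the function $\|y(\cdot)\|_1-u^\top y(\cdot)$ is nonnegative and vanishes at $t$, so its derivative there is zero. Thus $\dot{\mathcal E}=u^\top\dot y$, which is (2) with

$$\frac1\theta=\frac{\sum_sw_s\,s^\top As}{u^\top Au}=1+\frac{\sum_sw_s\,(s-u)^\top A(s-u)}{u^\top Au}.$$

Since $\sum_sw_s\|s-u\|^2=n-\|u\|^2\le n-1$, we obtain

$$1\le\frac1\theta\le1+(n-1)\frac{\lambda_{\max}(A)}{\lambda_{\min}(A)}. \tag{9}$$

If $x(t)\notin\mathcal N$, then $\Sigma(x(t))=\{u\}$ and $\theta=1$.

**Step 2: Confine.** By Step 1, $\mathcal E$ is nonincreasing for both flows. Strong convexity gives $m\|x-x^\star\|^2\le g(x)^\top(x-x^\star)$, and therefore

$$m\|x(t)-x^\star\|\le\|y(t)\|\le\mathcal E(t)\le V(x_0). \tag{10}$$

The solution thus stays in the compact set $S$, by (10) in case (a) and by invariance in case (b). By Proposition 1, it is defined on $[0,\infty)$.

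**Step 3: Integrate.** Let $t^\star\in(0,\infty]$ be the first zero of $\mathcal E$, and put $M=1+(n-1)\kappa$. For both flows, $1/M\le\theta\le1$ a.e. on $[0,t^\star)$. Integrating (2) gives

$$0<\frac{\mathcal E(t)^{2-p}}{c(2-p)}=T-\int_0^t\theta\qquad(0\le t<t^\star).$$

Hence $t^\star\le MT<\infty$. Letting $t\uparrow t^\star$ yields $T=\int_0^{t^\star}\theta\le t^\star$, with equality when $\theta=1$ a.e. This proves all the assertions about $t^\star$. For $t\ge t^\star$, monotonicity gives $\mathcal E(t)=0$, so $x(t)=x^\star$ by (10).

Finally, $V(x_0)\to0$ as $x_0\to x^\star$. The ball in (a) therefore lies in $\mathcal D$ for all $x_0$ near $x^\star$, and it does so for every $x_0$ when $\mathcal D=\mathbb R^n$. ∎
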